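# ProbeSHAP: Almost-Optimal Randomized Approximation of All Shapley Values of a Linear Score with a Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *ProbeSHAP*, a randomized algorithm for the baseline Shapley values of models that apply a monotone $[0,1]$-valued link to a linear score. The class includes logistic regression, its monotone recalibrations, and weighted voting games. The algorithm reads the $d$ integer weights, which may have either sign, and evaluates the link through an oracle. For every fixed $\gamma>0$ it returns all $d$ values to additive error $\varepsilon$ in time $(d+\varepsilon^{-2/3})^{1+\gamma}$, up to a factor polynomial in the bit length of the weights. The guarantee holds for each input with probability $0.99$. Sampling takes time $\tilde O(d/\varepsilon^2)$.

The exponent $2/3$ is optimal for this class. Once $d\ge2\log_2(1/\varepsilon)$, every algorithm needs $\Omega(\varepsilon^{-2/3})$ link evaluations, and deterministic or non-adaptive algorithms need $\Omega(1/\varepsilon)$. For voting games alone we give a reduction from 3SUM in place of an unconditional bound.

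For logistic regression the algorithm compiles to a Boolean circuit obeying the same size bound, so one server can run it under fully homomorphic encryption. The results are asymptotic, and no implementation is claimed.

**Keywords:** Shapley values, logistic regression, weighted voting games, inverse Littlewood–Offord theory, control variates, fully homomorphic encryption.

## 1 Introduction

A server that explains an encrypted prediction cannot inspect the input, so it needs an accuracy guarantee that holds for every input. Alissaei's BHDR pipeline [1] runs Kernel SHAP [2] for logistic regression under fully homomorphic encryption (FHE), using a fixed list of coalitions. Its largest measured attribution error is $0.222$, and its error certificate covers only a validation distribution. That paper leaves open both the theory of its sampler and the development of adaptive allocation.

Behind both questions is a more basic one: how much computation does a worst-case explanation of such a model require? We determine the answer, up to an arbitrarily small loss in the exponent, for linear scores with arbitrary monotone links.

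**Trivial baseline and contrast.** Permutation sampling computes all values in time $\tilde O(d/\varepsilon^2)$ [4, 5]. Exact computation is #P-hard already for voting games [6], and the generating-function algorithm of [7] has cost proportional to the quota, which can be exponential in the bit length. Chen, Ma, Mao and Zhang [8] estimate one threshold probability in time $\tilde O(d+1/\varepsilon)$. We know of no published algorithm for arbitrary weights that is almost linear in $d$ and polynomially sublinear in $1/\varepsilon$.

**Our contribution.**

1. An algorithm for all $d$ values, given the weights and a monotone link oracle, in time $(d+\varepsilon^{-2/3})^{1+\gamma}$ times a polynomial in the bit length (Theorem 7).
2. A matching unconditional lower bound for oracle links (Theorem 8). It also shows that randomness and adaptivity are both necessary.
3. An algorithmic dichotomy (Proposition 5). Either few Fourier frequencies matter, or all but a few features have a sum that is concentrated on a small set.
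4. An estimator whose error is the product of three sampling errors (Proposition 6). This is the source of the exponent $2/3$.

**Claims (scope).** Errors are additive and per coordinate. The algorithm uses the weights, so it is not model-agnostic. We do not analyse the BHDR sampler, and we do not claim that our circuit fits its CKKS depth budget.

## 2 Background

### 2.1 Shapley Additive Explanations

The input is $a\in\mathbb Z^d$ with $\|a\|_1\le B$, where $B\ge2$, and an oracle for a nondecreasing link $g:\mathbb Z\to[0,1]$. Link values have $O(\log(dB/\varepsilon))$ bits. The game is $v(z)=g(a\cdot z)$ on $\{0,1\}^d$. For logistic regression with coefficients $w$, input $x$ and baseline $b$, the weight $a_j$ is $w_j(x_j-b_j)$ in fixed point.

Under $\mathbb E_p$ the $z_j$ are independent Bernoulli$(p)$ variables. Put $S=a\cdot z$ and $S_{-i}=S-a_iz_i$. Owen's formula [3] is

$$\phi_i=\int_0^1\mathbb E_p\,[g(S_{-i}+a_i)-g(S_{-i})]\,dp .$$

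The integral over $[1/2,1]$ equals the integral over $[0,1/2]$ for the link $s\mapsto1-g(\sum_ja_j-s)$. The integrand has modulus at most $1$. At a total cost of $\varepsilon/4$, it therefore suffices to treat, for these two links, the dyadic intervals $I=[\rho,2\rho]$ with $\varepsilon/16<\rho\le1/4$.

Fix $I$, draw $p$ uniformly from $I$, and then draw $z$. Let $\mu$ be the law of $S$, and put $Z_i=(z_i-p)/(p(1-p))$. For a polynomial $\omega$, define

$$\mu^\omega(F)=\mathbb E[\omega(p)F(S)],$$

$$\tau_i^\omega(F)=\mathbb E\big[\omega(p)\big(F(S_{-i}+a_i)-F(S_{-i})\big)\big]=\mathbb E[\omega(p)Z_iF(S)].$$

We omit $\omega$ when it equals $1$. The interval $I$ contributes $\rho\,\tau_i(g)$ to $\phi_i$, and

$$|Z_i|\le1/\rho,\qquad \mathbb E|Z_i|=2,\qquad \mathbb EZ_i^2\le2/\rho.\tag{1}$$

We use the same notation for rescaled weights and for subsets of the features.

### 2.2 Conventions

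Assume $1/\gamma$ is a large integer. Let $L=\lceil C_\gamma\log(dB/\varepsilon)\rceil$ with $C_\gamma$ large, and let $N_0=\lceil L^2\varepsilon^{-2/3}\rceil$. The budget $N$, fixed in Section 4.3, satisfies $\max(d,L^2N_0)\le N\le2^L$. It is chosen so that $D=N^{\gamma^2}$ is an integer exceeding every fixed power of $L$ that appears below.

We write $X\lesssim Y$ for $X\le N^{c\gamma}Y$, where $c$ is an absolute constant. All polynomials $\omega$ have degree $\lesssim1$ and satisfy $|\omega|\le2$ on $I$. Weights and test coefficients have modulus $2^{O(L)}$.

Series are truncated and numbers are rounded with error $2^{-\Omega(L^2)}$. A quantity is *negligible* if it is $2^{-\Omega(L^{3/2})}$, and *w.h.p.* means except with negligible probability. Random reals need only $\mathrm{poly}(L)$ bits, because the quantities that depend on them are piecewise $2^{O(L)}$-Lipschitz with $2^{O(L)}$ pieces.

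Write $e(x)=e^{2\pi\mathrm ix}$, $e_t(x)=e(tx)$ and $\hat F(t)=\int F(x)e(-tx)\,dx$. For real $x$, $\|x\|$ is the distance to the nearest integer. A *unit cell* is an interval $[k,k+1)$ with $k\in\mathbb Z$.

### 2.3 Fourier Tools

Poisson summation gives the periodization

$$F_{T,\xi}(x):=\sum_{k\in\mathbb Z}e(k\xi)F(x+kT)=\frac1T\sum_{t\in(\mathbb Z-\xi)/T}\hat F(t)e(tx).\tag{2}$$

Put $F_T=F_{T,0}$. Our transforms have Gaussian decay, so only $|t|\le L$ matters.

**Lemma 1** (Random periods). *If $h\ge0$ and $T$ is uniform on $[T_0,2T_0]$, then*

$$\mathbb E\sum_{k\ne0}h(kT)\le\frac2{T_0}\int h,\qquad \mathbb E\sum_{k\ne0}h(k/T)\le8T_0\int h .$$

*Proof.* In the first sum, a point $x$ receives density $T_0^{-1}\sum1/k$, summed over the positive integers $k\in[|x|/2T_0,|x|/T_0]$. This is at most $2/T_0$. For the second sum, the density of $1/T$ is at most twice the uniform density on $[1/2T_0,1/T_0]$. □

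A *progression* of rank $r$ is a family $\Gamma=(t_0+k_1t_1+\dots+k_rt_r)$ indexed by integers $|k_l|\le N_l$. Its size $|\Gamma|$ is the number of index vectors.

For $n$ real points $x_j$, the nonuniform FFT [11] applies the matrix $(e(tx_j))_{t\in\Gamma,\,j\le n}$, or its transpose, to $\mathrm{poly}(L)$ bits in time $(n+|\Gamma|)L^{O(r)}$. To see this, round each $t_lx_j$ modulo $1$ to a grid of $\Theta(N_l+1)$ points. Expand the remaining bounded phase in a Taylor series, and perform one $r$-dimensional FFT per term.

### 2.4 Why Beating $1/\varepsilon$ Is Non-Trivial

1. **Periodization loses accuracy.** With $N$ frequencies the period is about $N$, and Lemma 1 gives error only $1/N$.
2. **Samples are expensive.** Each sample that corrects this error costs a pass over the features.
3. **All features and all $p$ are needed.** We cannot repeat the work for each feature, or for polynomially many values of $p$.

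## 3 Our Construction

The algorithm has five components.

### 3.1 Fourier Engine (Component 1)

**Proposition 2.** *Let $\Gamma$ have rank $O_\gamma(1)$. In time $\lesssim d+|\Gamma|$ one can compute $\mu^\omega(e_t)$ for all $t\in\Gamma$, and, for given coefficients $c_t$, the values $\tau_i^\omega(\sum_tc_te_t)$ for all $i$. The same holds with $p\le1/2$ fixed.*

*Proof.* Fix $t$. Put $u_j=e(ta_j)-1$ and $U=\sum_ju_j$, so that $\sum_j|u_j|^2=-2\operatorname{Re}U$. Define the entire functions

$$G(s)=e^{-sU}\prod_j(1+su_j),\qquad G_i(s)=\frac{G(s)}{1+su_i}.$$

At a given $p$, the mean of $e_t(S)$ is $e^{pU}G(p)$. The mean marginal contribution of feature $i$ is $u_ie^{pU}G_i(p)$.

Since $|(1+y)e^{-y}|\le e^{|y|^2/2}$, both $|G(s)|$ and $|G_i(s)|$ are at most $\exp(2|s|-|s|^2\operatorname{Re}U)$. Apply Cauchy's estimate on the circle $|s|=\sqrt p$. The $k$th Taylor term at $p$, multiplied by $e^{pU}$, has modulus at most $e^2p^{k/2}$. We may therefore truncate at $k=L^2$, uniformly in $t$.

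As a formal series,

$$\log G(s)=\sum_{k\ge2}\frac{(-1)^{k-1}s^k}{k}\sum_ju_j^k .$$

The required coefficients of $G$ are thus determined by the sums $\sum_je(tla_j)$ for $l\le L^2$. Nonuniform FFTs give these sums for all $t\in\Gamma$. The integrals $\int_I\omega(p)p^ke^{pU}dp$ take time polynomial in $L$ and $\deg\omega$, by Taylor expansion if $|U|\le1$ and by integration by parts otherwise. This gives $\mu^\omega(e_t)$.

Finally, $G_i(s)=G(s)\sum_l(-su_i)^l$ formally. After truncation, $\tau_i^\omega(e_t)$ is therefore a polynomial in $e(ta_i)$ of degree at most $L^2+1$, with coefficients that do not depend on $i$. One transposed FFT per power completes the computation. All coefficients have modulus $2^{\mathrm{poly}(L)}$, so $\mathrm{poly}(L)$ bits suffice in the FFTs. □

### 3.2 Mass Locator (Component 2)

Let $\kappa(x)=e^{-\pi x^2}$, $\kappa_u(x)=\kappa(x-u)$ and $m(u)=\mu(\kappa_u)$. An interval of length $1$ centred at $u$ has mass at most $3m(u)$.

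**Proposition 3.** *Each of the following can be done w.h.p. in time $\lesssim d+K$.*

*(a) For $K$ given points $u$, compute $\hat m(u)\in[m(u),\,m(u)+1/K]$.*

*(b) Suppose $\mu$ has mass $1-2^{-\Omega(L^2)}$ on at most $K$ unknown unit cells. Find $\mathcal U\subset L^{-1}\mathbb Z$ with $|\mathcal U|\lesssim K$ such that the sum of $m$ over the rest of that grid is negligible. Then compute, with negligible error, $\mu^\omega(\kappa_u)$ for all $u\in\mathcal U$ and, for given $c_u$, the values $\tau_i^\omega(\sum_{u\in\mathcal U}c_u\kappa_u)$ for all $i$.*

*Proof.* By (2), Proposition 2 and a nonuniform FFT, we can compute $\sum_km(u+kT)$ at all the points in time $\lesssim d+K+T$. By Lemma 1, this exceeds $m(u)$ by at most $4/T_0$ with probability at least $1/2$. Take $T_0=8K$ and the minimum over $L^2$ independent periods, rounding upward. This proves (a).

For (b), take $T_0=12LK$. With probability at least $1/2$, no point $u+kT$ with $k\neq0$ lies within distance $L$ of the $K$ cells. The same minimum then gives $m(u)$ with error $2^{-\Omega(L^2)}$.

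Search the dyadic intervals from the coarsest scale down to length $1$, rescaling the weights at each level. Keep an interval if the estimate at its centre exceeds $2^{-L^{3/2}}$. Each level keeps $O(LK)$ intervals, and the total discarded mass is negligible. Enlarge the final list by all unit cells within distance $L$ of it. Let $\mathcal U$ consist of the grid points in the listed cells.

Now draw $L^2$ periods, with $T_0$ equal to four times the number of listed cells. Call $u$ *isolated* for $T$ if no $u+kT$ with $k\ne0$ lies in a listed cell. This can be checked by sorting modulo $T$. By Lemma 1, w.h.p. every $u\in\mathcal U$ is isolated for one of the periods. Replace each $\kappa_u$ by its periodization at such a period. By (1) the change is negligible, and Proposition 2 applies to each period. □

### 3.3 Link Sampler (Component 3)

**Proposition 4.** *With $O(L^2N_0)$ link evaluations and time $\lesssim N$, one can construct a monotone step link $\tilde g$ with $O(LN_0)$ jumps such that w.h.p.*

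$$\rho\,|\tau_i(\tilde g-g)|\le LN_0^{-3/2}\quad\text{for all }i.$$

*Proof.* Subdivide a block of integers containing $[-B,B]$ dyadically. Split a non-singleton block $[l,r]$ in either of two cases:

- $g(r)-g(l)>1/N_0$;
- after rescaling the block to length $1$, Proposition 3(a) with $K=10N_0$ reports $\hat m>1/N_0$ at its centre.

The values of $m$ on a unit-spaced grid sum to at most $2$, so each level has at most $4N_0$ splits. Every final non-singleton block has increment at most $1/N_0$ and mass at most $3/N_0$.

In each final block draw $y$ uniformly from $[g(l),g(r)]$. Set $\tilde g(s)=g(r)$ if $g(s)\ge y$, and $\tilde g(s)=g(l)$ otherwise. Binary search finds the jump, and $\mathbb E\tilde g=g$.

The blocks contribute independent mean-zero errors. The error from a block $C$ is at most $\rho|\tau_i|(C)/N_0$, and it is zero for singletons. By (1), $|\tau_i|\le\mu/\rho$ as measures, and $|\tau_i|$ has total mass at most $2$. The squared bounds therefore sum to at most $6\rho/N_0^3$. Hoeffding's inequality finishes the proof. □

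**Reduction to one scale.** Up to an additive constant and a factor in $[0,1]$, we have $\tilde g(s)=\Pr[s>\Theta]$. Here $\Theta$ has an explicit law on at most $N$ half-integers.

Let $\Phi_c$ be the distribution function of the Gaussian with transform $e^{-c\pi t^2}$. Put

$$\psi=\Phi_2-\Phi_8,\qquad\chi=\Phi_1-\Phi_7,\qquad\text{so that}\quad\psi=\kappa*\chi .$$

Both functions, and their transforms, have Gaussian decay. Since $\psi(x)=\Phi_2(x)-\Phi_2(x/2)$, telescoping gives

$$\mathbf 1[x>0]=\tfrac12+\sum_{k=-L^2}^{L}\psi(2^kx)$$

with negligible error at half-integers of size $O(B)$. After rescaling $a$ and $\Theta$, we are left with $O(L^2)$ instances of the following task.

**Core problem.** For $f(x)=\mathbb E\,\psi(x-\Theta)$, estimate every $\tau_i(f)$ with error $\lesssim1/(\rho N^{3/2})$.

### 3.4 Probe (Component 4)

Set

$$\delta=N^{-\gamma},\qquad J=2/\gamma^2,\qquad\beta=\rho\delta^2/D,\qquad M=\rho\sqrt N .$$

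A *probe* is a sum $s=\sum_j\zeta_ja_j$. The $\zeta_j$ are independent, equal $1$ and $-1$ with probability $\beta/2$ each, and equal $0$ otherwise. Draw independent probes $s_1,\dots,s_J$ and form the Bohr set

$$\mathcal B=\{t\in[-L,L]:\ \|ts_k\|\le\delta\ \text{ for all }k\le J\}.$$

**Proposition 5** (Dichotomy). *An algorithm running in time $\lesssim N$ declares the instance thin or thick. With probability at least $0.99$, the corresponding statement holds.*

- ***Thin.*** *The measure of $\mathcal B$ is at most $2L/M$.*
- ***Thick.*** *The algorithm outputs a set $E$ of $\lesssim1/\rho$ features. For the remaining features $R$, the law of $S_R=\sum_{j\in R}a_jz_j$ has mass $1-2^{-\Omega(L^2)}$ on $\lesssim\rho N$ unit cells.*

The proof is in Appendix A.

### 3.5 Three-Factor Estimator (Component 5)

This component handles the features in $E$. Fix weights $b_1,\dots,b_n$ with $n\le N$, and fix $p\le1/2$. Let

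$$h(y)=\mathbb E_p\,\chi\Big(y+\sum_jb_jz_j-\Theta\Big).$$

**Proposition 6.** *Given a list $\mathcal Y$ of targets with budgets $\lambda_y\ge1/N$, one can compute estimates $\tilde h(y)$ in expected time*

$$\lesssim|\mathcal Y|+(1+pn)N+(n+1)\sum_y\lambda_y$$

*such that, for every fixed vector $c$,*

$$\mathbb E\Big|\sum_yc_y\big(\tilde h(y)-h(y)\big)\Big|^2=O\Big(\frac{1+pn}{N^2}\sum_y\frac{|c_y|^2}{\lambda_y}\Big).\tag{3}$$

*Proof.* **Step 1: Two sampling errors multiply.** Put $X_j=\sum_{l\le j}b_lz_l$ and $Y_j=\sum_{l>j}b_lz_l-\Theta$. For a test function $F$, let $h_j^F(x)=\mathbb EF(x+Y_j)$. Write $\Delta_jh(x)=h(x+b_j)-h(x)$.

Since $h^F_{j-1}=h^F_j+p\Delta_jh^F_j$, telescoping gives, for every $z$,

$$h_0^F(y)=h_n^F(y+X_n)+\sum_j(p-z_j)\,\Delta_jh_j^F(y+X_{j-1}).\tag{4}$$

Draw $N$ independent *backward* paths $(Y_j)_j$, and let $\bar h_j^F$ be the empirical version of $h_j^F$. For an independent *forward* path $z$, define

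$$C^F(y,z)=h_n^F(y+X_n)+\sum_j(p-z_j)\,\Delta_j\bar h_j^F(y+X_{j-1})-\bar h_0^F(y).$$

Its mean over $z$ is $h_0^F(y)-\bar h_0^F(y)$.

For each target, round $\lambda_y$ randomly to a neighbouring integer, preserving its mean, and draw that many forward paths. Set

$$\mathcal E_y(F)=\bar h_0^F(y)+\frac1{\lambda_y}\sum_{\text{paths }z\text{ of }y}C^F(y,z).$$

Given the backward paths, the errors $\mathcal E_y(F)-h_0^F(y)$ are independent and centred. Each has variance at most $\mathbb E_z|C^F(y,z)|^2/\lambda_y$.

Take $F=e_t$. Then $\bar h_j^F-h_j^F=\eta_je_t$ for scalars $\eta_j$ with $\mathbb E|\eta_j|^2\le1/N$. By (4),

$$C^{e_t}(y,z)=-\eta_0e(ty)+\sum_j(p-z_j)\,\eta_j\,(e(tb_j)-1)\,e(t(y+X_{j-1})).$$

The terms are orthogonal as functions of $z$, so $\mathbb E|C^{e_t}|^2\le(1+4pn)/N$. Define the error functional $\mathcal D(F)=\sum_yc_y(\mathcal E_y(F)-h_0^F(y))$. For every $t$,

$$\mathbb E|\mathcal D(e_t)|^2\le\frac{1+4pn}N\sum_y\frac{|c_y|^2}{\lambda_y}.\tag{5}$$

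**Step 2: A periodic control variate gives the third factor.** Draw $T\in[N,2N]$ and $\xi\in[0,1]$ uniformly and independently of the paths. Put $\chi'=\chi_{T,\xi}$. Using the same paths in both estimates, output

$$\tilde h(y)=\mathcal E_y(\chi)-\mathcal E_y(\chi')+h_0^{\chi'}(y).$$

The functional $\mathcal D$ is integration against a finitely supported measure. Let $W(x)=\mathcal D(\chi(\cdot+x))$, so that $\hat W(t)=\hat\chi(t)\mathcal D(e_t)$. The error in (3) equals

$$\mathcal D(\chi-\chi')=-\sum_{k\ne0}e(k\xi)W(kT).$$

Orthogonality in $\xi$ and Lemma 1 bound its mean square by $(2/N)\,\mathbb E\int|W|^2$. Plancherel's identity and (5) give (3).

**Step 3: Running time.** By (2), the terms $h_0^{\chi'}(y)$ involve $O(NL)$ frequencies. Proposition 2 and nonuniform FFTs compute them for all targets.

A backward path moves only when $z_j=1$, so we generate it by geometric skips. There are $O((1+pn)N)$ insertions and moves in expectation.

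Sweep through $j$. For each occupied unit cell, maintain the power sums up to order $L^2$ of the offsets of the current points $Y_j$ in that cell. The function $\chi$ is entire and bounded on horizontal strips. Taylor expansion on the $O(L)$ cells nearest to $-x$ therefore evaluates $\bar h_j^\chi(x)$ in $\mathrm{poly}(L)$ time.

For $\chi'$, first reduce the points modulo $T$, recording the phases from $\chi'(x+T)=e(-\xi)\chi'(x)$. The same tables, built from the atoms of $\Theta$, evaluate $h_n^F$. Each forward path makes $O(n+1)$ queries. □

## 4 Complexity and Approximation Guarantees

**Theorem 7** (Main theorem). *Fix $\gamma>0$. Given $a\in\mathbb Z^d$ with $\|a\|_1\le B$, an oracle for a nondecreasing link $g:\mathbb Z\to[0,1]$, and $\varepsilon\in(0,1/2)$, a randomized algorithm outputs $\hat\phi$ with*

$$\Pr\big[\|\hat\phi-\phi\|_\infty\le\varepsilon\big]\ge0.99 .$$

*It runs in time*

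$$O_\gamma\big((d+\varepsilon^{-2/3})^{1+\gamma}\log^{O_\gamma(1)}B\big)$$

*and makes $O_\gamma(\varepsilon^{-2/3}\log^5(dB/\varepsilon))$ link evaluations.*

We solve the core problem in each case of Proposition 5 and then combine the pieces.

### 4.1 The Thin Case

Let $P=\rho N^{3/2}\ge1$, and draw $T\in[P,2P]$ uniformly and independently of the probes. By (1) and Lemma 1,

$$\mathbb E|\tau_i(f_T-f)|\le4\|\psi\|_1/P .$$

This is the required accuracy. It remains to evaluate $\tau_i(f_T)$ without visiting all its frequencies.

**The relevant frequencies lie in $\mathcal B$.** Put $V(t)=\sum_j\|ta_j\|^2$. For $p\in I$,

$$|1-p+p\,e(y)|^2\le\exp(-8\rho\|y\|^2).$$

Hence $\tau_i(e_t)$ is negligible unless $\rho V(t)\le L^2$. Let $\Lambda$ be the set of $t\in T^{-1}\mathbb Z\cap[-L,L]$ that satisfy this inequality.

Choose a maximal subset $\{t_1,\dots,t_\ell\}$ of $\Lambda$ whose subset sums are distinct. Counting these sums gives $\ell=O(L)$. By maximality, every element of $\Lambda$ is a combination of the $t_l$ with coefficients in $\{-1,0,1\}$.

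For a probe $s$ we have $\mathbb E\|t_ls\|^2\le\beta V(t_l)\le\delta^2L^2/D$. Thus $\|t_ls_k\|\le\delta/\ell$ for all $l$ and $k$, except with probability $J\ell^3L^2/D<0.01$. On this event $\Lambda\subset\mathcal B$.

**They lie in a short progression.** By Lemma 1, the expected number of points of $T^{-1}\mathbb Z$ in $\mathcal B$ is at most $1+8P|\mathcal B|=O(LN)$. These points correspond bijectively to the points in the cube $[-1,1]^{J+1}$ of the lattice

$$\Big\{\Big(\frac k{LT},\ \frac{ks_1/T-n_1}\delta,\ \dots,\ \frac{ks_J/T-n_J}\delta\Big):\ k,n_1,\dots,n_J\in\mathbb Z\Big\}.$$

In $\mathrm{poly}(L)$ time, the LLL algorithm [17] finds a basis $v_0,\dots,v_J$ for which $\prod_l\|v_l\|_2$ is at most $2^{J(J+1)/4}$ times the determinant.

By Cramer's rule, a lattice point $\sum_lk_lv_l$ in the cube has $|k_l|\le O_J(1)/\|v_l\|_2$. Conversely, every combination with $|k_l|\le1/((J+1)\|v_l\|_2)$ lies in the cube. The first box of indices is therefore only $O_J(1)$ times larger than the set it covers.

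Its first coordinates, multiplied by $L$, form a progression $\Gamma$ of rank $J+1$ and expected size $\lesssim N$. Give an index the coefficient $\hat f(t)/T$ if its lattice point lies in the cube, and $0$ otherwise. A nonuniform FFT over the atoms of $\Theta$ computes these coefficients. Proposition 2 then gives every $\tau_i(f_T)$ with negligible error.

### 4.2 The Thick Case

Let $n=|E|\lesssim1/\rho$. In this subsection, $m$, $\mu_R^\omega$ and $\tau_{R,i}^\omega$ refer to the features in $R$. Proposition 3(b) supplies a set $\mathcal U$ of $\lesssim\rho N$ grid points.

Let $h_p$ be the function of Section 3.5 for the features in $E$. Let $h_p^{-i}$ be the same function with feature $i$ omitted.

**Separating the two groups.** Since $\psi=\kappa*\chi$, Poisson summation in $u$ gives

$$\psi(x+y)=\frac1L\sum_{u\in L^{-1}\mathbb Z}\kappa_u(x)\,\chi(u+y)$$

with error $2^{-\Omega(L^2)}$.

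The two groups also share $p$. For complex $|p|\le3\rho$, both $|h_p|$ and $|h_p^{-i}|$ are at most $(|p|+|1-p|)^n\le e^{6\rho n}$. This disc contains the Bernstein ellipse of $I$ with parameter $2$. Interpolation at $k$ Chebyshev nodes $p_l\in I$ therefore has error $O(e^{6\rho n}2^{-k})$.

Take $k=O(\rho n+L^2)\lesssim1$. The Lagrange polynomials $\omega_l$ of these nodes are bounded by $2$ on $I$. Up to negligible error,

$$\tau_i(f)=\frac1L\sum_l\sum_{u\in\mathcal U}\tau_{R,i}^{\omega_l}(\kappa_u)\,h_{p_l}(u)\qquad(i\in R),\tag{6}$$

$$\tau_i(f)=\frac1L\sum_l\sum_{u\in\mathcal U}\mu_R^{\omega_l}(\kappa_u)\big(h_{p_l}^{-i}(u+a_i)-h_{p_l}^{-i}(u)\big)\qquad(i\in E).\tag{7}$$

We treat each node $p=p_l$ separately. Put $\lambda_u=1+\rho Nm(u)$, so that $\sum_u\lambda_u\lesssim\rho N$.

**Features in $R$.** Apply Proposition 6 to the targets $\mathcal U$ with budgets $\lambda_u$. This takes expected time $\lesssim N$. Proposition 3(b) then evaluates (6), with the estimates in place of $h_p$, for all $i\in R$ at once.

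By Cauchy–Schwarz,

$$|\tau_{R,i}^\omega(\kappa_u)|^2\le4\,m(u)\,\mathbb E[Z_i^2\kappa_u(S_R)].$$

Together with (1) and $\sum_u\kappa_u\le2L$, this gives

$$\sum_u\frac{|\tau_{R,i}^\omega(\kappa_u)|^2}{\lambda_u}\le\frac{16L}{\rho^2N}.$$

By (3), the mean square error is $\lesssim1/(\rho^2N^3)$.

**Features in $E$.** Suppose first that $\rho\le1/8$, so that $p\le1/4$. Inverting $h_p(u)=(1-p)h_p^{-i}(u)+p\,h_p^{-i}(u+a_i)$ gives

$$h_p^{-i}(u)=\frac1{1-p}\sum_{k\ge0}\Big(\frac{-p}{1-p}\Big)^kh_p(u+ka_i),$$

which we truncate at $k=L^2$.

Apply Proposition 6 once to all the targets $u+ka_i$ needed in (7), giving each the budget $\lambda_u/n$. There are $\lesssim N$ targets, and the total budget is $\lesssim\rho N$. The expected time is therefore $\lesssim N$.

For a fixed $i$, the coefficient of a target is $O(m(u))$. The sum in (3) is thus $\lesssim n/(\rho N)\lesssim1/(\rho^2N)$, and the mean square error is again $\lesssim1/(\rho^2N^3)$.

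If $\rho=1/4$, then $n\lesssim1$. We apply Proposition 6 separately to each $h_p^{-i}$, with budgets $\lambda_u$, and obtain the same bounds.

### 4.3 End-to-End Error Budget

*Proof of Theorem 7.* Stop a run of the core algorithm if it exceeds a large constant times its expected-time bound. By Markov's inequality, for each fixed $i$ a run has error $\lesssim1/(\rho N^{3/2})$ with probability at least $2/3$. Take real parts and the coordinatewise median of $L^2$ independent runs. All coordinates are then accurate w.h.p.

There are $O(L)$ intervals $I$, each with $O(L^2)$ core problems, and each answer is multiplied by at most $\rho$. With Proposition 4, the total error is at most

$$\varepsilon/4+O(L^2N_0^{-3/2})+N^{c\gamma-3/2}$$

for an absolute constant $c$. The second term is $O(\varepsilon/L)$. Choose

$$N=\Theta_\gamma\big((d+\varepsilon^{-2/3})^{1+c\gamma}L^{C}\big)$$

with $C=C(\gamma)$ large. This meets the conventions of Section 2.2 and makes the third term at most $\varepsilon/4$.

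The running time is $N^{1+O(\gamma)}$, and rescaling $\gamma$ gives the stated bound. Only Proposition 4 evaluates the link. □

## 5 Lower Bounds

Writing the output takes time $\Omega(d)$. The next theorem accounts for the other term in Theorem 7.

**Theorem 8.** *Let $\varepsilon$ be small and $d\ge2\log_2(1/\varepsilon)$. There is a fixed $a$ with $\|a\|_1\le\varepsilon^{-2}$ such that the following holds. Any algorithm that achieves error $\varepsilon$ with probability $2/3$ for every monotone link makes $\Omega(\varepsilon^{-2/3})$ link evaluations in the worst case. If it is deterministic, or chooses its evaluation points before seeing any answers, it makes $\Omega(1/\varepsilon)$.*

*Proof.* Let $k=\lfloor2\log_2(1/\varepsilon)\rfloor-1$. Use the weights $1,2,\dots,2^k$, padded with zeros, and links that vanish below $2^k$. The feature of weight $2^k$ has value $\mathbb E\,g(2^k+X)$. Here $p$ is uniform on $[0,1]$, and given $p$ the $k$ bits of $X$ are independent Bernoulli$(p)$ variables.

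The part of this law with $p\in[1/3,2/3]$ has mass $1/3$, and its atoms are at most $(2/3)^k\le\varepsilon/6$. So for any power of two $Q\le1/\varepsilon$, the range of $2^k+X$ splits into $Q$ consecutive blocks of mass at least $1/(6Q)$ each.

On block $l$ set $g=(l-1+\xi_l)/Q$, where the $\xi_l$ are independent fair bits. This link is monotone. After $Q/2$ evaluations, at least $Q/2$ of the bits remain independent and unseen. Each has coefficient at least $\alpha=1/(6Q^2)$ in the answer.

By Erdős's inequality [22], their weighted sum lies in any interval shorter than $\alpha$ with probability $O(Q^{-1/2})$. The success probability is therefore $O((1+\varepsilon Q^2)Q^{-1/2})$. This is below $2/3$ when $Q$ is a small constant times $\varepsilon^{-2/3}$.

For the other two claims, let $Q$ be a small constant times $1/\varepsilon$. A deterministic algorithm cannot tell whether all unseen bits are $0$ or all are $1$, and the two answers differ by at least $1/(12Q)>2\varepsilon$.

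For a non-adaptive algorithm, choose a random block and put a unit jump at a random one of its two ends. With $Q/10$ evaluations the algorithm misses that block with probability at least $0.9$. The two answers differ by at least $1/(6Q)$, so it succeeds with probability at most $0.55$. □

Theorem 8 uses the freedom to vary the link. For threshold links we have a reduction.

**Proposition 9.** *Suppose all Shapley values of weighted voting games with polynomially bounded weights can be approximated to error $\varepsilon$ in time $(d+\varepsilon^{-c})^{1+o(1)}$, where $c\ge1/3$. Then 3SUM on $n$ polynomially bounded integers can be solved in randomized time $n^{3c+o(1)}$.*

*Proof.* Given integers $x_j\in[-U,U]$, append $n$ copies of $3U$, which belong to no zero triple. Let $d=2n$, $C=10dU$ and $a_j=C+x_j$. A coalition has weight $3C$ exactly when it is a zero triple.

Suppose there are $t$ zero triples, of which $t_i$ contain $i$. The value of $i$ at quota $3C$, minus its value at quota $3C+1$, is

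$$\frac2{d(d-1)(d-2)}\Big(t_i-\frac{3(t-t_i)}{d-3}\Big).$$

If $t=0$, this vanishes for all $i$. Otherwise some $i$ has $t_i\ge3t/n$, and its difference is at least $d^{-3}$. Two calls with $\varepsilon=1/(5d^3)$ distinguish the cases. □

## 6 Model-Specific Consequences

### 6.1 Logistic Regression under Encryption

**Corollary 10.** *Fix $\gamma>0$. For logistic regression with $b$-bit fixed-point model, input and baseline, there is a randomized Boolean circuit of size*

$$O_\gamma\big((d+\varepsilon^{-2/3})^{1+\gamma}b^{O_\gamma(1)}\big)$$

*that computes all baseline Shapley values to error $\varepsilon$, with probability $0.99$ on each input.*

*Proof.* First make the sigmoid a monotone fixed-point link. Clip its argument to modulus $O(\log(1/\varepsilon))$ and round it down to a grid of spacing $\Theta(\varepsilon)$. Evaluate with error less than half the smallest increment on that grid. This changes each Shapley value by $O(\varepsilon)$.

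Every table lookup in the algorithm can be batched and answered by sorting. For the changing tables of Proposition 6, sort all updates and queries by cell and then by $j$, and scan the result. The other steps are scans, FFTs, and arithmetic on $\lesssim1$ bits. The algorithm therefore runs in time $\lesssim N$ on a multitape Turing machine.

A machine running for $T$ steps is simulated by a circuit of size $O(T\log T)$ [23]. The coins are additional inputs. □

The circuit depends only on public parameters. A single server can evaluate it without interaction under any FHE scheme for Boolean circuits [24], drawing the coins independently of the input. All adaptive choices are made on encrypted data.

### 6.2 Voting Games and Halfspace Probabilities

A threshold link gives all Shapley–Shubik indices. The proof of Theorem 7 also applies unchanged with $\rho=1/4$ and $p$ fixed at $1/2$. This gives all unnormalized Banzhaf values within the same time bound.

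Now add a feature of weight $3B$ and use the link $\mathbf 1[s\ge\theta+3B]$, where $|\theta|\le B$. The Banzhaf value of the new feature is $\Pr[a\cdot z\ge\theta]$ for uniform $z$. For fair coins, this lowers the exponent of $1/\varepsilon$ in the additive estimate of [8] from $1$ to any constant above $2/3$, with $d^{1+\gamma}$ in place of $d$.

## 7 Related Work

**Shapley computation.** Kernel SHAP [2] and Leverage SHAP [25] apply to arbitrary games and rely on sampling. Kakimura and Terai [7] compute exact Shapley–Shubik indices in $O(dq\log q)$ arithmetic operations for quota $q$. QuadraSHAP [9] applies Gaussian quadrature to Owen's formula for product games, and it treats logistic regression on the odds scale. The estimator of [8] handles unequal biases, which we do not consider.

**Monotone integration.** Novak [10] showed that adaptive randomized integration of a monotone function of one variable has optimal error $N^{-3/2}$. Proposition 4 and Theorem 8 adapt his ideas. In our setting the integrating measures are themselves #P-hard to evaluate, and there are $d$ of them.

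**Techniques.** The expansion in Proposition 2 is the classical Poisson–Charlier expansion; see [12]. Jin and Wu [13] use logarithms of generating functions for subset sums. Proposition 3 follows the Count-Min sketch [14]. Proposition 6 uses martingale control variates [15] and the cell expansions of the fast Gauss transform [16].

**Inverse Littlewood–Offord theory.** The principle that a concentrated random sum has structured coefficients, apart from a few exceptions, goes back to Arak [21] and was developed by Tao and Vu [19] and by Nguyen and Vu [20]. Appendix A uses Halász's Fourier method [18] and the standard argument with dissociated sets. It differs from those results in finding the exceptions in almost-linear time and in controlling a whole interval of biases.

## 8 Conclusion and Future Work

For linear scores with an arbitrary monotone link and weights of polylogarithmic bit length, the randomized complexity of approximating all Shapley values is $d+\varepsilon^{-2/3}$, up to an arbitrarily small loss in the exponent. The lower bound requires $d\ge2\log_2(1/\varepsilon)$. No fixed list of coalitions attains this rate over all monotone links.

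**Priority open problems.**

1. *Practical overhead.* Replace the factor $N^{O(\gamma)}$ by a small polylogarithm, and find a shallow CKKS version.
2. *Fixed links.* Determine the exact exponent for the logistic and threshold links.
3. *Several scores.* Determine the rate for softmax with a fixed number of classes.

## A Proof of Proposition 5

**The algorithm.** If $M\le1$, declare the instance thin. This is correct because $|\mathcal B|\le2L$.

Otherwise draw $\lceil M\rceil L^4$ uniform points from $[-L,L]$. Declare the instance thin if fewer than $L^3$ of them lie in $\mathcal B$, and thick otherwise. By Chernoff bounds, w.h.p. a thin declaration implies $|\mathcal B|\le4/M$, and a thick declaration implies $|\mathcal B|\ge1/(2M)$. It remains to treat the thick case, in which we hold $L^3$ independent uniform samples from $\mathcal B$.

Call a frequency $t$ *good* if

$$\rho\sum_j\min(\delta,\|ta_j\|)^2\le D^4 .$$

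Let $t^*=qt$ for the least integer $1\le q\le12D$ that makes $qt$ good, if there is one. Let $E$ be the set of $j$ such that $\|t^*a_j\|>\delta$ for some sample $t$. Then $|E|\le L^3D^4/(\rho\delta^2)\lesssim1/\rho$, and $E$ is found in time $\lesssim N$.

**Step 1: Most of $\mathcal B$ passes a fresh probe with probability at least $1/D$.** Let $\theta(t)=\Pr_s[\|ts\|\le\delta]$. The expected measure of $\{t\in\mathcal B:\theta(t)<1/D\}$ is at most $2LD^{-J}=2L/N^2$. With probability at least $1-2L/N$, this measure is at most $1/N\le|\mathcal B|/4$.

**Step 2: If $\theta(t)\ge1/D$, then $t^*$ exists.** Recall that $V(t)=\sum_j\|ta_j\|^2$, and note that $\sqrt V$ is subadditive. Put $H=\lfloor1/(4\delta)\rfloor$ and consider the Fejér kernel

$$F(y)=\Big|\frac1H\sum_{0\le k<H}e(ky)\Big|^2=\frac1H\sum_{|k|<H}\Big(1-\frac{|k|}H\Big)e(ky).$$

It is at least $1/2$ when $\|y\|\le\delta$. For a probe $s$ we have $0\le\mathbb E\,e(kts)\le e^{-8\beta V(kt)}$. Hence

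$$\frac1{2D}\le\mathbb EF(ts)\le\frac1H\sum_{|k|<H}e^{-8\beta V(kt)}.$$

The symmetric set $\mathcal K=\{|k|<H:\beta V(kt)\le L\}$ therefore has at least $H/(4D)$ elements.

Let $q=\gcd\mathcal K$ and $qh=\max\mathcal K$. Since $|\mathcal K|\le3h$, we have $h\ge H/(12D)$ and $q\le12D$.

The image of $\mathcal K/q$ in $\mathbb Z/h\mathbb Z$ generates that group and has at least $h/(12D)$ elements.Its Cayley graph has diameter at most $36D$, because every third vertex on a geodesic has its own disjoint closed neighbourhood. Correcting by at most $48D$ copies of $\pm h$, every integer $|k|\le H$ is a sum of at most $84D$ elements of $\mathcal K/q$. By subadditivity,

$$\beta V(kqt)\le(84D)^2L\qquad(|k|\le H).$$

For every real $y$, the two expressions for $F$ give

$$c\,H^2\min(\delta,\|y\|)^2\le1-F(y)\le\frac{4\pi^2}H\sum_{k=1}^H\|ky\|^2$$

with an absolute constant $c>0$. Take $y=qta_j$ and sum over $j$. This yields

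$$\rho\sum_j\min(\delta,\|qta_j\|)^2=O(\rho\delta^2D^2L/\beta)=O(D^3L)\le D^4 .$$

So $qt$ is good.

**Step 3: One exceptional set serves many frequencies.** Define

$$\mathcal G=\{t:\ |t|\le12DL,\ t\text{ is good},\ \|ta_j\|\le L^2\delta\text{ for all }j\in R\}.$$

We show that w.h.p. $|\mathcal G|\ge|\mathcal B|/(2L)$.

Let $\eta=\delta/(1+\max_j|a_j|)$. For the analysis, process the samples in order and keep a list. Append $t^*$ if it exists and is farther than $\eta$ from every $\{-1,0,1\}$-combination of the list.

The subset sums of the list are $\eta$-separated, so its length is always $O(L)$. The probability that a fresh sample would be appended never increases as the list grows. After $L^3$ samples it is therefore w.h.p. at most $1/4$.

By Steps 1 and 2, for at least half of all $t\in\mathcal B$ the point $t^*$ exists and lies within $\eta$ of such a combination. For $j\in R$ this gives $\|t^*a_j\|\le O(L)\delta$, so $t^*\in\mathcal G$. Consequently

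$$|\mathcal B|/2\le\sum_{q\le12D}|\mathcal G|/q\le L|\mathcal G|.$$

In particular, $|\mathcal G|\ge1/(4LM)\ge1/N$.

**Step 4: The phase vectors have bounded dimension.** For $t\in\mathcal G$, let $\vartheta(t)\in[-L^2\delta,L^2\delta]^R$ be the vector congruent to $(ta_j)_{j\in R}$ modulo $1$. We claim that these vectors span a space of dimension at most $5/\gamma$.

Otherwise, choose $r=5/\gamma+1$ coordinates on which they span $\mathbb R^r$. The set $\mathcal G$ is compact, so we may choose $t_1,\dots,t_r\in\mathcal G$ that maximize the absolute determinant on these coordinates. By Cramer's rule, the projection of every $\vartheta(t)$ has coefficients in $[-1,1]$ in this basis.

Let $Q=\lfloor\delta^{-1/2}\rfloor$. The translates $\mathcal G+3\sum_lk_lt_l$, for integers $0\le k_l<Q$, are pairwise disjoint. Indeed, a common point of two translates makes

$$\vartheta(t)-\vartheta(t')+3\sum_l(k_l-k_l')\,\vartheta(t_l)$$

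an integer vector. Its entries have modulus at most $(2+3rQ)L^2\delta<1$, so it is zero. Then $3|k_l-k_l'|\le2$ for all $l$, and the translates coincide.

All the translates lie in an interval of length $24DL(1+3rQ)\le N$. Thus $Q^r\le N/|\mathcal G|\le N^2$, which contradicts $r>5/\gamma$.

**Step 5: The sum over $R$ is concentrated.** For $t\in\mathcal G$, goodness gives $\sqrt\rho\,\|\vartheta(t)\|_2\le L^2D^2$. By Step 4, the vectors $\sqrt\rho\,\vartheta(t)$ are covered by $(3L^4D^2)^{5/\gamma}\lesssim1$ balls of radius $L^{-2}$.

Also $|\rho\sum_j\vartheta_j(t)|\le\sqrt N\,L^2D^2$, since $d\le N$. This scalar therefore falls into one of $\lesssim\sqrt N$ intervals of length $1/100$.

By the pigeonhole principle there is a set $\mathcal G_1\subset\mathcal G$ with

$$1/|\mathcal G_1|\lesssim M\sqrt N=\rho N$$

such that every difference $y=\vartheta(t)-\vartheta(t')$, for $t,t'\in\mathcal G_1$, satisfies

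$$\rho\|y\|_2^2\le4L^{-4},\qquad\|y\|_\infty\le L^{-2},\qquad\Big|\rho\sum_jy_j\Big|\le\frac1{100}.$$

We have $(t-t')S_R\equiv y\cdot z\pmod 1$. For every $p\in I$, Bernstein's inequality gives $|y\cdot z|\le1/8$ except with probability $2^{-\Omega(L^2)}$.

Fix $t'$ and put $A(x)=\int_{\mathcal G_1}e(tx)\,dt$. By Fubini's theorem and Markov's inequality, except with probability $2^{-\Omega(L^2)}$ we have $\|(t-t')S_R\|\le1/8$ for $99\%$ of $t\in\mathcal G_1$. In that event $|A(S_R)|\ge|\mathcal G_1|/2$.

Finally, $|A'|=O(DL|\mathcal G_1|)$, and Plancherel's identity gives $\int|A|^2=|\mathcal G_1|$. A unit cell containing a point with $|A|\ge|\mathcal G_1|/2$ contributes $\Omega(|\mathcal G_1|^2/(DL))$ to this integral. The number of such cells is therefore

$$O(DL/|\mathcal G_1|)\lesssim\rho N .\qquad\square$$
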